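\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{df}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ques}[thm]{Question}
\newtheorem{cl}{Claim}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}

\begin{document}

\title{Feedback game on circulant graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The feedback game of Matsumoto and Nagao is the variant of undirected edge
geography in which a player also wins by returning to the starting vertex.
It is PSPACE-complete on Eulerian graphs, and has therefore been studied on
graphs with much symmetry. In this paper, we ask whether vertex-transitivity
makes the game easier, and we show that it does not. Deciding the winner is
PSPACE-complete on connected Eulerian circulant graphs of unbounded degree,
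given by their adjacency matrices. This holds even if the graph has no even
kernel and its degree is at most $n^{\delta}$, where $n$ is its order and
$\delta>0$ is any constant.
\end{abstract}

\section{Introduction}

Our graphs are simple and undirected, and games are played only on finite
graphs. We call a graph {\em Eulerian} when all of its degrees are even.
A {\em circulant graph} has vertex set $\ZZ_n$, and $x$ and $y$ are adjacent
when $x-y$ lies in a prescribed {\em connection set} $C=-C$ with $0\notin C$.

Geography was among the first games shown to be PSPACE-complete~\cite{Sch}.
We are concerned with two of its undirected versions.

\begin{df}[Edge geography and feedback game]
A token stands on a starting vertex $s$ of a graph. Alice and Bob take turns,
Alice first, to slide the token along an edge which has not been used before.
In {\em edge geography}, a player who cannot move loses. The {\em feedback
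game} has the same rules, except that a player who brings the token back to $s$
wins at once.
\end{df}

Fraenkel, Scheinerman and Ullman~\cite{FSU} proved that deciding the winner of
edge geography is PSPACE-complete. They also introduced the main tool for
solving particular graphs. An {\em even kernel} is a non-empty independent set
in which every other vertex has an even number of neighbors. If an even kernel
contains $s$, then Bob wins by always moving back into it. For recent work, see
\cite{SV1,SV2} on grids and stacked prisms and \cite{HV} on width parameters.

Matsumoto and Nagao~\cite{MN} introduced the feedback game and showed that it
is PSPACE-complete on Eulerian graphs of maximum degree at most~4. They then
turned to triangular and toroidal grid graphs, which they chose for their
symmetry; Eulerian triangulations are treated in~\cite{HKM}. They proved that
Bob wins on the toroidal grid $C_m\,\square\,C_n$ if $\gcd(m,n)>1$, and
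conjectured that Alice wins otherwise. For $m,n\geq3$, the graphs in this
conjecture are circulant, with connection set $\{\pm m,\pm n\}$ in $\ZZ_{mn}$.
Like their conjecture on triangular grids, it amounts to saying that Bob wins
only when there is an even kernel.

This leads to the question whether symmetry helps at all. Is the feedback game
easier on vertex-transitive graphs, or at least on circulant graphs, and do even
kernels decide it there? In this paper, we answer both parts in the negative.
{\em The feedback game is PSPACE-complete on connected Eulerian circulant graphs,
even on those with no even kernel} (Theorem~\ref{main}). The input is the whole
adjacency matrix and no edge has been used yet, so the hardness comes neither
from a succinct encoding nor from a prepared position. The degree can be kept
below any fixed positive power of the order (Corollary~\ref{degree}), but it is
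unbounded, and so the two conjectures of~\cite{MN} are not affected. We know of
no earlier hardness result for either game on vertex-transitive graphs.

The closest results concern optimization problems. Codenotti, Gerace and
Vigna~\cite{CGV} showed that the clique number and the chromatic number are
NP-hard to compute on circulant graphs, and Godsil and Rooney~\cite{GR} obtained
analogues for other Cayley graphs. These reductions embed a graph in a Cayley
graph by means of a Sidon set, as Babai and S\'os~\cite{BS} did. We use the same
idea, and as in~\cite{GR} we work with free generators and pass to a small
quotient at the end. For a game, however, an embedding is not enough. The token
may leave the embedded graph at any turn, Alice need not enter it in the first
place, and every edge added to control the play reappears at every vertex.
Most of our work goes into these three points.

In Section~\ref{sec_exit}, we describe the game on abelian Cayley graphs and
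extend the even kernel strategy. In Section~\ref{sec_trap}, we show how to make
a prescribed vertex losing for the player who enters it. In
Section~\ref{sec_geo}, we embed edge geography so that leaving the embedded
graph gains nothing. Section~\ref{sec_main} contains the main theorem.

\section{Even kernels with exits}\label{sec_exit}

For finite subsets $X,Y$ of an abelian group, $X+Y$ is the sumset, $\pm X$ is
$X\cup(-X)$, and $X*Y$ is the set of elements which can be written as $x+y$, with
$x\in X$ and $y\in Y$, in an odd number of ways. Thus $*$ is the product of the
group algebra over $\FF_2$, whose addition is the symmetric difference.
For a finite subgroup $M$, the set $Y$ is {\em $M$-invariant} if $Y+M=Y$. In that
case
\begin{equation}\label{inv}
\{0,t\}*Y=\emptyset\ \text{ for } t\in M\setminus\{0\},
\qquad M*Y=Y\ \text{ if $|M|$ is odd}.
\end{equation}

It is convenient to describe a Cayley graph by the complement of its connection
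set.

\begin{df}[Board]
A {\em board} $(G,B)$ consists of an abelian group $G$ and a finite proper subset
$B=-B$ containing $0$. Its graph $\Gamma(G,B)$ has vertex set $G$, and $x$ and $y$
are adjacent when $x-y\notin B$. The vertices in $B$ are {\em live} and the others
are {\em dead}. For a dead vertex $v$, let $\Gamma_v$ be the subgraph induced by
$(B\setminus\{0\})\cup\{v\}$. To {\em play the board}, Alice chooses a dead vertex
$v$, and then edge geography is played on $\Gamma_v$ from $v$, with Bob moving
first.
\end{df}

The dead vertices are the neighbors of $0$; the name is taken from the appendix
of~\cite{MN}. Note that $\Gamma_v$ is finite even if $G$ is infinite, and that
$x\mapsto-x$ is an automorphism of every board.

\begin{lem}\label{board}
If $G$ is finite, then the winner of the board $(G,B)$ wins the feedback game on
$\Gamma(G,B)$ with starting vertex $0$.
\end{lem}
\begin{proof}
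The first move goes to a dead vertex $v$ and uses the edge between $0$ and $v$.
Let the winner of edge geography on $\Gamma_v$ follow a winning strategy. The
opponent can leave $\Gamma_v$ only for a dead vertex other than $v$, and from
there the token can be moved to $0$.
\end{proof}

\begin{lem}\label{quot}
Let $(G,B)$ be a board with $G$ infinite, and let $\varphi\colon G\to G'$ be a
homomorphism of abelian groups which is injective on $B+B$ and satisfies
$\varphi(B+B)\neq G'$. Then $(G,B)$ and $(G',\varphi(B))$ have the same winner.
\end{lem}
\begin{proof}
For $x\in B+B$ and $b\in B$, we have $x\in b+B$ if and only if
$\varphi(x)\in\varphi(b)+\varphi(B)$. Hence the choices $v\in(B+B)\setminus B$
correspond to the choices in $\varphi(B+B)\setminus\varphi(B)$, and they give
isomorphic games. Both boards have further choices, and each of these is a vertex
adjacent to all live vertices. They also give isomorphic games.
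\end{proof}

\begin{df}[Exit and trap]
An {\em even set} of a board $(G,B)$ is a finite set $X\subseteq G$ of even size.
An {\em exit} of $X$ is a vertex with an odd number of neighbors in $X$.
A {\em trap} at a vertex $y$, live or dead, is an independent even set
$X\subseteq B\setminus\{0\}$ which has $y$ as an exit and has no other live exit.
\end{df}

Since $|X|$ is even, $y$ is an exit exactly when $y-x\in B$ for an odd number of
$x\in X$. Therefore {\em the set of exits of $X$ is $X*B$}.

\begin{lem}[cf.~\cite{FSU}]\label{trap}
Suppose that the token is on $y$ in the game on $\Gamma_v$. Let $X$ be a trap at
$y$ which is incident with no used edge. If $y=v$, or if $v$ is not an exit of
$X$, then the player to move wins.
\end{lem}
\begin{proof}
The player moves into $X$. Now every vertex of $\Gamma_v$ is joined to $X$ by an
even number of unused edges. Each move of the opponent leaves $X$ and can be
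answered by a move into $X$, which restores this condition.
\end{proof}

The next lemma uses one such set for each vertex of a graph to be simulated.

\begin{lem}\label{sim}
Let $H$ be a subgraph of a finite graph $\Gamma$, and let $X_i\ni i$, for
$i\in V(H)$, be pairwise disjoint vertex sets of $\Gamma$. Suppose that the only
edges of $\Gamma$ inside $\bigcup_i X_i$ are those of $H$, and that the vertices
with an odd number of neighbors in $X_i$ are exactly the neighbors of $i$ in $H$.
Then edge geography from a vertex of $H$ has the same winner on $\Gamma$ as on $H$.
\end{lem}
\begin{proof}
The winner on $H$ follows a winning strategy for $H$, so that the token is in
$X_i$ whenever the opponent is to move from $i$ in the game on $H$. Deleting an
edge of $H$ from both graphs preserves the hypotheses. If the opponent uses an
edge of $H$, then it is an edge at $i$, and this is a move of the game on $H$.
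Otherwise the opponent moves from $X_i$ to a vertex $y\notin\bigcup_jX_j$. Since
$y$ had an even number of neighbors in $X_i$, the winner can move back to $X_i$.
Deleting these two edges also preserves the hypotheses. So the winner always has
a reply.
\end{proof}

\section{Trap systems}\label{sec_trap}

In this section, we enlarge a board $(G,B)$ so that there is a trap at a given
vertex $u$. Let $P$ and $L$ be finite subgroups of $G$ with $P\cap L=\{0\}$ and
$|L|\geq3$. Put $R_0=P+L$, and let $R\supseteq R_0$ be a finite $L$-invariant
subset of $G$. We assume that
\begin{equation}\label{hyp}
B\cap R \text{ is $L$-invariant},\qquad u\notin\pm R,\qquad
B\cap(u+L)\subseteq\{u\}.
\end{equation}
In particular $L\subseteq B$, because $0\in B\cap R$.

\begin{df}[Trap system]
Let $G'=\ZZ^8\oplus G$, where $\ZZ^8$ has the basis
$\rho_1,\dots,\rho_4,\sigma_1,\dots,\sigma_4$. Let $\Sigma$ consist of these eight
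elements and their negatives. The {\em sites} are the elements
\[
\rho_a+u,\qquad \rho_a+\sigma_b,\qquad 2\sigma_b\qquad(1\leq a,b\leq4).
\]
Let $B''$ be the union of the sets $\pm(x+R)$ over all sites $x$ and the sets
$x-x'+R_0$ over all sites $x\neq x'$. Put $B'=B\cup\Sigma\cup B''$. We say that
$(G',B')$ arises by attaching the {\em trap system} $(u,L,R)$.
\end{df}

The {\em level} of a vertex of $G'$ is its $\ZZ^8$-component, and its {\em weight}
is the sum of the eight coordinates of its level.

\begin{lem}\label{system}
The board $(G',B')$ has the following traps, all disjoint from $G$.
\begin{enumerate}
\item[(a)] For every live $y\in\Sigma\cup\{u\}$ and every dead $v$, a trap at $y$
of which $v$ is not an exit.
\item[(b)] If $u$ is dead, a trap at $u$.
\item[(c)] If $R=R_0$, a trap at every vertex of $\Sigma+(P\setminus\{0\})$.
\item[(d)] If $u$ is live, a trap $K$ at $u$ such that $K+P\subseteq B'$, no vertex
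of $-R$ has a neighbor in $K$, and all exits of $K$ in $G$ lie in $u+L$.
\end{enumerate}
\end{lem}
\begin{proof}
An element of $B''$ has its $G$-component in $\pm R$ if its weight is even, and in
$\pm(u+R)$ if its weight is odd. By~\eqref{hyp}, this component is not in $u+L$ in
the first case, and not in $L$ in the second. In particular, $B$, $\Sigma$ and
$B''$ are pairwise disjoint.

Fix $t\in L\setminus\{0\}$, and put $K(x)=\{x,x+t\}$ for each site $x$. The union
of all these pairs is an independent set of live vertices. Since $B''$ is
$L$-invariant, \eqref{inv} shows that the set of exits of $K(x)$ is the disjoint
union of $K(x)*B$ and $K(x)+\Sigma$.

The set $K(x)*B$ lies on the level of $x$. The live vertices on this level are
those of $x+R$, together with $\rho_a$ if $x=\rho_a+u$. Indeed, a difference of
two sites has weight at most~1, and involves some $\sigma_b$ if its weight is~1.
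For $g\in G$, the vertex $x+g$ lies in $K(x)*B$ if and only if exactly one of $g$
and $g-t$ is in $B$. By~\eqref{hyp}, this never happens for $g\in R$, and it
happens for $g=-u$ if and only if $u$ is live.

The set $K(x)+\Sigma$ does not meet $B''$, by the first paragraph. So its live
vertices are those in $B\cup\Sigma$. Altogether, the live exits are as follows.
\[
\begin{array}{l|l}
\text{pair}&\text{live exits}\\ \hline
K(\rho_a+u)&u\text{ and }\rho_a\text{ if $u$ is live; none if $u$ is dead}\\
K(\rho_a+\sigma_b)&\rho_a\text{ and }\sigma_b\\
K(2\sigma_b)&\sigma_b
\end{array}
\]
As $u$ is an exit of $K(\rho_a+u)$ in either case, (b) follows.

Put $K_a=K(\rho_a+\sigma_a)\cup K(2\sigma_a)$. Each line below lists four traps, no
two of which use the same site.
\[
\begin{array}{ll}
\text{At $u$, if $u$ is live:}&K(\rho_a+u)\cup K_a\quad(1\leq a\leq4).\\
\text{At $\rho_a$:}&K(\rho_a+\sigma_b)\cup K(2\sigma_b)\quad(1\leq b\leq4).\\
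\text{At $\sigma_b$:}&K(2\sigma_b)\ \text{ and }\ K(\rho_a+\sigma_b)\cup K_a\quad(a\neq b).
\end{array}
\]
Any trap in the first line satisfies (d), because $K(x)+R=x+R\subseteq B'$.

For (a), we may assume by symmetry that $y$ is $u$, $\rho_a$ or $\sigma_b$. If
$v=u$, then $y\neq u$, and the traps in the last two lines have no exit in $G$. So
let $v\neq u$. Since $|L|\geq3$, we can choose $t$ with
$v-t\notin\Sigma\cup\{u\}$. It suffices to show that $v$ is an exit of at most three
pairs $K(x)$. At most one site has the level of $v$, and so $v\in K(x)*B$ for at
most one site. We count the sites with $v\in K(x)+\Sigma$; for these the weight of
$v$ is $0$, $1$, $2$ or $3$.
\begin{itemize}
\item If the weight is even, then $x=\rho_a+u$. The level of $v$ is not $0$, since
$v\notin\{u,u+t\}$. So $\rho_a$ has a positive coefficient in it, which leaves at
most two sites.
\item If the weight is $1$, then the level of $v$ is $x$ minus a basis element. It
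is not itself a basis element, since $v\notin\Sigma+\{0,t\}$. So it has a negative
coefficient, which determines $x$.
\item If the weight is $3$, then the level is a sum of three basis elements and $x$
is the sum of two of them. This leaves at most three sites, and in this case no
site has the level of $v$.
\end{itemize}
The total is at most three in each case.

For (c), let $R=R_0$, $p\in P\setminus\{0\}$ and $x=\rho_a+\sigma_b$. The exits of
$K(x)+p$ are those of $K(x)$ translated by $p$, so they include $\rho_a+p$ and
$\sigma_b+p$. The exits on the level of $x$ are dead, since $x+R_0$ is
$P$-invariant. The others have odd weight and a $G$-component in
$R_0\setminus\{0\}$, and they are dead since $u\notin R_0$. Thus $K(x)+p$ is a trap
at $\rho_a+p$ and at $\sigma_b+p$. The rest follows by symmetry.
\end{proof}

We also need to know that a trap system does not disturb sets constructed earlier.

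\begin{lem}\label{keep}
Let $X\subseteq G$ be an even set. Its exits in $G$ are the same in $(G',B')$ as in
$(G,B)$. It has no live exit outside $G$, provided that
\begin{enumerate}
\item[(i)] $X$ meets neither $R_0$ nor $\pm(u+R)$, and
\item[(ii)] $(X*R)\cap R=\emptyset$ and $(X*(-R))\cap(-R)=\emptyset$.
\end{enumerate}
If $R=R_0$, then (ii) follows from (i), and each non-zero level contains at most
$|R_0|+1$ live vertices.
\end{lem}
\begin{proof}
The first assertion holds since $B'\cap G=B$. Let $A$ be the set of $G$-components
of the live vertices on a non-zero level. The live exits of $X$ on this level
correspond to $(X*A)\cap A$. If $A$ is not empty, then $A$ or $-A$ is one of
\[
R,\qquad R_0,\qquad -u+R_0,\qquad \{0\}\cup(-u+R_0),\qquad \{0\}\cup(u+R).
\]
As $R_0$ is a subgroup disjoint from $X$, we have $(X*R_0)\cap R_0=\emptyset$.
This and (ii) settle the first three sets. In the last two, the extra element $0$
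can contribute to $(X*A)\cap A$ only if $X$ meets $\pm A$, which (i) excludes. The
last sentence of the lemma is now clear.
\end{proof}

\section{Edge geography on a board}\label{sec_geo}

Let an instance of edge geography be given by a graph $H_0$ and a starting vertex
$r_0$. Replacing each edge by a path of length three does not change the winner,
so we assume that $H_0$ comes with a proper 3-coloring. Let $H$ be the disjoint
union of 116 copies of $H_0$, and call the copies of $r_0$ the {\em roots}. Let
$H^+$ arise from $H$ by adding a vertex $w$ adjacent to the roots. Write
$c(i)\in\{1,2,3\}$ for the color of $i\in V(H)$, and put $c(w)=4$.

We use the cyclic group
\[
F=Z\oplus\Theta\oplus U_1\oplus U_2\oplus U_3\oplus U_4\oplus I\oplus J,
\]
whose summands have orders $2,3,5,7,11,13,17,19$, respectively. Let
$z,\theta,t_1,\dots,t_4,\iota$ be generators of the first seven summands, and put
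\[
P=Z+\Theta,\quad D=U_1+U_2+U_3,\quad U=D+U_4,\quad N=U+I+\Theta.
\]
For $i\in V(H^+)$, put $T_i=\{0,t_{c(i)}\}$.

An {\em index} is a triple $\alpha=(i,j,\varepsilon)$ with $i\in V(H)$,
$j\in V(H^+)\setminus\{i\}$ and $\varepsilon\in Z$. Let $\Lambda$ be the direct sum
of $Z$ and the free abelian group with a generator $e_i$ for each $i\in V(H^+)$ and
a generator $\pi_\alpha$ for each index. The elements of $\Lambda$ are called
{\em positions}. For $\alpha=(i,j,\varepsilon)$, put
\[
q_\alpha=e_i-e_j,\qquad
M_\alpha=\begin{cases}\{0\}&\text{if }(j,\varepsilon)=(w,z),\\
U_{c(j)}&\text{otherwise.}\end{cases}
\]
We call $q_\alpha+\pi_\alpha$ and $2\pi_\alpha$ {\em auxiliary positions of sign
$\varepsilon$}. The {\em main positions of sign $\varepsilon$} are the elements
$e_i+\varepsilon$ with $i\in V(H^+)$, except that $e_w+z$ is not a main position.

We define a board $(G_1,B_1)$ with $G_1=\Lambda\oplus N\oplus J$. The set $B_1$ is
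the union of $Z+(J\setminus\{0\})$ and the sets $q+B_1[q]$ for $q\in\Lambda$. Here
the {\em fiber} $B_1[q]=B_1[-q]\subseteq N$ is given by the following table, and is
empty if neither $q$ nor $-q$ is listed.
\[
\begin{array}{l|l}
q&B_1[q]\\ \hline
0&U+I\\
z&U\cup(D+I)\\
\text{a main position }e_i+\varepsilon&U_{c(i)}+U_4+I+\Theta\\
e_w+z&(U_4\setminus\{0\})+\Theta\\
e_i-e_j,\quad ij\in E(H^+)&U\setminus\{0\}\\
e_i-e_j,\quad i\neq j,\ ij\notin E(H^+)&U\\
\pi_\alpha&M_\alpha\\
a\text{ or }a+z,\quad a\text{ auxiliary}&N\\
a-a',\quad a\text{ auxiliary}&N
\end{array}
\]
In the last row, $a'\neq a$ is any main or auxiliary position of the same sign as
$a$. Every fiber is symmetric, so $B_1=-B_1$.

The vertex $e_i$ will represent $i$, and $e_i+t_{c(i)}$ will serve as its twin. The
pair $e_i+T_i$ has the exits required in Lemma~\ref{sim}, but it also has unwanted
exits at the positions $e_i-e_j$. We cancel these with the following sets. For
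$\alpha=(i,j,\varepsilon)$, put
\begin{gather*}
\xi_\alpha=T_i*(B_1[e_j+\varepsilon]\cap U),\qquad
\eta_\alpha=\xi_\alpha*B_1[q_\alpha],\\
C_\alpha=\bigl(q_\alpha+\pi_\alpha+\xi_\alpha+\{0,\iota\}\bigr)\cup
\bigl(2\pi_\alpha+\eta_\alpha+\{0,\iota\}\bigr).
\end{gather*}
Both $\xi_\alpha$ and $\eta_\alpha$ are $M_\alpha$-invariant subsets of $U$,
possibly empty.

We need several translates of the embedded graph. A {\em layer} is an element
$p\in P\cup\{t_4\}$. If $\varepsilon$ is the $Z$-component of $p$, we define
\[
X_i^p=(e_i+p+T_i)\cup\bigcup_{j\neq i}C_{(i,j,\varepsilon)}\quad(i\in V(H)).
\]
Finally, put $X_w=e_w+T_w$ and $S=P\cup\pm(e_w+P)$.

\begin{lem}\label{geo}
For each layer $p$, the following hold in $(G_1,B_1)$.
\begin{enumerate}
\item[(a)] The sets $X_i^p$, $i\in V(H)$, are pairwise disjoint even sets of live
vertices. The edges inside their union are exactly those joining $e_i+p$ and
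$e_j+p$ for $ij\in E(H)$.
\item[(b)] The exits of $X_i^p$ which are live or lie in $S$ are exactly the
vertices $e_j+p$ with $ij\in E(H^+)$.
\item[(c)] The set $X_w$ is independent and live. Its exits which are live or lie
in $\Theta$ are exactly $z$, $z+t_4$, and $e_r$, $e_r+t_4$ for the roots $r$. If
$p\in\{0,t_4\}$, then the only edges between $X_w$ and $\bigcup_iX_i^p$ join
$e_w+p$ to the vertices $e_r+p$.
\end{enumerate}
\end{lem}
\begin{proof}
The table shows that the sets are live, and they are clearly even and disjoint.
Consider two vertices whose adjacency is in question in (a) or (c). If they have the
same position, then they differ by an element of $U+I=B_1[0]$. If they have different
positions, one of them auxiliary, then the last row of the table applies. In both
cases they are not adjacent. Otherwise they differ by $e_i-e_j+f$ with $f\in U$, and
they are adjacent if and only if $ij\in E(H^+)$ and $f=0$. Since $c$ is a proper
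coloring, this gives exactly the edges listed.

We now compute exits. Each of our sets is a disjoint union of {\em pieces} $a+A$
with $a\in\Lambda\setminus Z$ and $A\subseteq N$. The part $Z+(J\setminus\{0\})$ of
$B_1$ yields only exits with a non-zero $J$-component and a position outside $Z$,
and these are not in $B_1\cup S$. Each $q\in\Lambda$ makes the {\em contribution}
\[
a+q+\bigl(A*B_1[q]\bigr),
\]
and contributions are added modulo~2. Call a position {\em occupied} if its fiber
is not empty. Every vertex of $B_1\cup S$ has an occupied position, so we only need
those $q$ for which both $q$ and $a+q$ are occupied.

By the table, an occupied position which involves two different generators
$\pi_\alpha,\pi_\beta$ is a difference of two auxiliary positions. Those which
involve $\pi_\alpha$ and no other $\pi_\beta$ are, up to negation,
\begin{equation}\label{list}
\begin{gathered}
\pi_\alpha,\qquad \pi_\alpha-q_\alpha,\qquad q_\alpha+\pi_\alpha+\varepsilon',\qquad
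q_\alpha+\pi_\alpha-m,\\
2\pi_\alpha+\varepsilon',\qquad 2\pi_\alpha-m,
\end{gathered}
\end{equation}
where $\varepsilon'\in Z$ and $m$ is a main position whose sign is the last entry of
$\alpha$.

\medskip\noindent{\em The pieces of $C_\alpha$.}
Let $\alpha=(i,j,\varepsilon)$. For both pieces, $A$ has the form
$\{0,\iota\}*T_i*A'$. By~\eqref{inv}, a fiber which is $I$-invariant or
$D$-invariant contributes nothing. This leaves $q=\pm e_w+z$, $q=e_k-e_l$ and
$q=\pm\pi_\beta$. For $\beta\neq\alpha$, the position $a\pm\pi_\beta$ is not
occupied, since $\mp\pi_\beta$ is not an auxiliary position. We compare the other
cases with~\eqref{list}, recalling that $e_w+z$ is not a main position. Only three
contributions remain:
\[
\begin{array}{l|l|l}
a&q&\text{contribution}\\ \hline
q_\alpha+\pi_\alpha&-\pi_\alpha&q_\alpha+\xi_\alpha+\{0,\iota\}\\
q_\alpha+\pi_\alpha&-q_\alpha&\pi_\alpha+\eta_\alpha+\{0,\iota\}\\
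2\pi_\alpha&-\pi_\alpha&\pi_\alpha+\eta_\alpha+\{0,\iota\}
\end{array}
\]
Here we used $M_\alpha*\xi_\alpha=\xi_\alpha$ and $M_\alpha*\eta_\alpha=\eta_\alpha$.
The last two contributions cancel.

\medskip\noindent{\em The pieces at main positions.}
Let $a=e_i+\varepsilon$ and $A=p'+T_i$, where $p=\varepsilon+p'$, and where $p=0$ if
$i=w$. A fiber equal to $N$ contributes nothing. Suppose that $a\pm\pi_\alpha$ is
occupied. Comparing the sums of the coefficients of the $e_k$ in~\eqref{list}, we
find that $e_i+\varepsilon=m-q_\alpha$. This forces $\alpha=(k,i,\varepsilon)$ for
some $k$. Since $(i,\varepsilon)\neq(w,z)$, we have $M_\alpha=U_{c(i)}$, and the
contribution is again empty. The remaining cases in which $q$ and $a+q$ are both
occupied are
\[
q\in Z,\qquad q\in-e_i+Z,\qquad q=-e_j+\varepsilon,\qquad q=e_j-e_i\qquad(j\neq i).
\]

Let $i\neq w$. In the first two cases, the fiber is $U_{c(i)}$-invariant and
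contributes nothing. In the third case, put $\alpha=(i,j,\varepsilon)$. The fiber
is invariant under translation by $p'$, so the contribution meets $q_\alpha+U$ in
$q_\alpha+\xi_\alpha$. This part is cancelled by $C_\alpha$, and all live vertices at
the position $q_\alpha$ lie in $q_\alpha+U$. In the fourth case, the contribution is
$e_j+p+T_i$ if $ij\in E(H^+)$ and is empty otherwise. For such an edge we have
$e_j+p\in B_1\cup S$, while $e_j+p+t_{c(i)}\notin B_1\cup S$ because
$c(i)\notin\{c(j),4\}$. This proves (b).

Let $i=w$. The fibers over $0$, $-e_w$ and $-e_j$ are $U_4$-invariant. The
contribution of $q=z$ is $e_w+z+T_w+D+(I\setminus\{0\})$, which is dead. That of
$q=-e_w+z$ is $z+T_w+\Theta$, whose live vertices are $z$ and $z+t_4$. That of
$q=e_j-e_w$ is the live pair $e_j+T_w$ if $j$ is a root, and is empty otherwise. None
of them meets $\Theta$. This proves (c).
\end{proof}

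\section{Complexity on circulant graphs}\label{sec_main}

It remains to force the opening. We add traps so that Alice can lead the token
along $0,\theta,z,e_w$, and so that she has nothing better.

\begin{thm}\label{main}
Deciding the winner of the feedback game is {\rm PSPACE}-complete on connected
Eulerian circulant graphs, given by their adjacency matrices, even if the graph is
known to have no even kernel.
\end{thm}
\begin{proof}
A play uses each edge at most once, so the problem is in PSPACE. We reduce from edge
geography~\cite{FSU}. Starting from the board $(G_1,B_1)$ of Section~\ref{sec_geo},
we attach trap systems in two rounds, always with $P=Z+\Theta$.

\medskip\noindent{\em First round.}
Let $(G_2,B_2)$ arise by attaching the trap system $(u,I,R)$ with
\[
u=z+t_4,\qquad R=(I+P)\cup(I+U_4)\cup(-e_w+I+U_4).
\]
Condition~\eqref{hyp} holds, since $u\notin\pm R$, $B_1\cap(u+I)=\{u\}$ and
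\[
B_1\cap R=(I+Z)\cup(I+U_4)\cup(-e_w+I+U_4).
\]
Let $K$ be the trap at $z+t_4$ given by Lemma~\ref{system}(d). There is no edge
between $K$ and $X_w$, as $X_w\subseteq-R$, and $\theta$ is not an exit of $K$.

\medskip\noindent{\em Second round.}
Let $W$ be the union of $K$, $X_w$ and all sets $X_i^p$. Put
\[
\Omega=P\cup\pm(W+P),\qquad Y=(\Omega+B_2)\setminus\Omega .
\]
Both sets are symmetric, $\Omega$ is $P$-invariant, $W\cap F=\emptyset$, and
$B_2\subseteq\Omega\cup Y$. By the table of fibers and Lemma~\ref{system}(d), the
set of dead vertices of $\Omega$ is
\begin{equation}\label{dead}
(P\setminus Z)\cup\pm(e_w+z+\Theta),
\end{equation}
which is a subset of $S$.

For each $u\in Y$ we attach a trap system $(u,L,P+L)$ with eight generators of its
own. We take $L=J$ if the $J$-component of $u$ is zero, and $L=I$ otherwise. Let us
verify~\eqref{hyp}. The set $B_2\cap(P+L)=Z+L$ is $L$-invariant. All vertices of
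$\Omega$ have $J$-component zero, and so in both cases
\begin{equation}\label{far}
u\notin\Omega+L .
\end{equation}
In particular $u\notin P+L$. The only vertices of $B_2$ with a non-zero
$J$-component lie in $Z+J$. If $L=J$, this gives $B_2\cap(u+L)\subseteq\{u\}$, as
$u\notin Z$. If $L=I$, then $u=\omega+j$ with $\omega\in\Omega$ and
$j\in J\setminus\{0\}$. If now $u+f\in B_2$ with $f\in I$, then $\omega+f\in Z$.
Hence $\omega\in\Omega\cap F=P$, and so $f=0$.

Let $(G_3,B_3)$ be the resulting board, and from now on let $\Sigma$ be the union of
the sets $\Sigma$ of the second round. Then $B_3\setminus(B_2\cup\Sigma)$ is
$P$-invariant. The order in which these systems are attached is irrelevant. So each
of them may be regarded as the last one, and Lemma~\ref{system} applies to it in
$(G_3,B_3)$.

\begin{cl}\label{persist}
Lemma~\ref{geo} remains true in $(G_3,B_3)$, and $K$ is still a trap at $z+t_4$ of
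which $\theta$ is not an exit.
\end{cl}
\begin{proof}
We check the conditions of Lemma~\ref{keep}. In the first round, $u$ and $R$ lie in
the subgroup $F+\ZZ e_w$, which no $X_i^p$ meets. So (i) and (ii) hold for $X_i^p$.
For $X_w$, condition (i) holds since $\pm(u+R)$ meets $e_w+F$ only in
$e_w+z+I+U_4$. After removing $I+(P\setminus\{0\})$, both $R$ and $-R$ become
$U_4$-invariant. Therefore
\[
X_w*R=X_w*(-R)=X_w+I+(P\setminus\{0\}),
\]
which is disjoint from $\pm R$, and (ii) holds. In the second round, every subset of
$W$ satisfies (i), by~\eqref{far} and $W\cap F=\emptyset$.
\end{proof}

\begin{cl}\label{nbr}
Every live neighbor of $\theta$ lies in $Y\cup\Sigma\cup Z$. Every live neighbor of
$z$ lies in $Y\cup\Sigma\cup\pm(e_w+\Theta)$.
\end{cl}
\begin{proof}
Let $y\notin Y\cup\Sigma$ be a live neighbor of $g\in\{\theta,z\}$. Then $y-g$ is
dead, so $y$ is not in the $P$-invariant set $B_3\setminus(B_2\cup\Sigma)$. Thus
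$y\in\Omega$, and $y-g$ lies in the set~\eqref{dead} while $y$ does not. This gives
$y\in Z$ for $g=\theta$, and $y\in\pm(e_w+\Theta)$ for $g=z$.
\end{proof}

\begin{cl}\label{alice}
If the first player wins edge geography on $H_0$ from $r_0$, then Alice wins the
board $(G_3,B_3)$.
\end{cl}
\begin{proof}
Alice chooses $v=\theta$. If Bob moves into $Y\cup\Sigma$, then she wins by
Lemmas~\ref{system}(a) and~\ref{trap}. Otherwise he moves to $z$ by
Claim~\ref{nbr}, and she moves to $e_w$, which is a neighbor of $z$.

By Lemma~\ref{geo}(c), the vertices of $\Gamma_\theta$ now joined to $X_w$ by an odd
number of unused edges are $z+t_4$ and the vertices $e_r+p$, where $r$ is a root and
$p\in\{0,t_4\}$. Whenever Bob moves from $X_w$ to any other vertex, Alice moves back
to $X_w$. Unless he runs out of moves, he eventually moves to one of the listed
vertices. At that time, every used edge of $\Gamma_\theta$ other than the one between
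$\theta$ and $z$ is incident with $X_w$.

If he moves to $z+t_4$, then no edge incident with $K$ has been used, and Alice wins
by Lemma~\ref{trap}. Suppose that he moves to $e_r+p$, and consider the sets $X_i^p$
for $i$ in the copy of $H_0$ which contains $r$. By Lemma~\ref{geo}(c), the only used
edge incident with them is the one from $e_w+p$ to $e_r+p$. By Lemma~\ref{geo}(a)
and~(b), Lemma~\ref{sim} applies to the graph of unused edges of $\Gamma_\theta$.
Alice is to move, so she wins.
\end{proof}

\begin{cl}\label{bob}
If the second player wins edge geography on $H_0$ from $r_0$, then Bob wins the
board $(G_3,B_3)$, and he can do so by moving only to live vertices.
\end{cl}
\begin{proof}
Let Alice choose the dead vertex $v$. If $v\in Y$ or $v\in\Sigma+z$, then there is a
trap at $v$ by Lemma~\ref{system}(b) or~(c), and Bob wins by Lemma~\ref{trap}. Assume
from now on that neither holds.

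Suppose that $v\notin\pm(e_w+z+\Theta)$. Then $v$ is adjacent to $z$. For otherwise
$v+z$ is live while $v$ is dead, so that $v+z\in B_2\cup\Sigma$. By our assumptions
this gives $v\in\Omega$, and then $v\in P\setminus Z$ by~\eqref{dead}. But now $v+z$
is dead, a contradiction. Bob therefore moves to $z$. If Alice moves into
$Y\cup\Sigma$, he wins by Lemmas~\ref{system}(a) and~\ref{trap}. Otherwise she moves
into $\pm(e_w+\Theta)$ by Claim~\ref{nbr}.

So, whether or not $v\in\pm(e_w+z+\Theta)$, we may assume that Bob is to move from a
vertex of $\pm(e_w+P)$. Applying $x\mapsto-x$ if necessary, let this vertex be
$e_w+p$ with $p\in P$. No edge incident with a set $X_i^p$ has been used.

We look for a copy of $H_0$ whose sets $X_i^p$ have no exits in $\Gamma_v$ other than
those named in Lemma~\ref{geo}(b). Only $v$ could be another exit. If $v\in G_2$ is
an exit of $X_i^p$, then $v\in\Omega+B_2$. Hence $v\in\Omega$, and $v\in S$
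by~\eqref{dead}, so Lemma~\ref{geo}(b) already accounts for $v$. Thus any copy will
do when $v\in G_2$. Let $v\notin G_2$. By Lemma~\ref{keep}, the coset $v+G_2$
contains at most $|P|\,|J|+1=115$ live vertices, so $v$ is adjacent to all but at
most 115 vertices of $G_2$. For one of the 116 copies, $v$ is therefore adjacent to
every vertex of every $X_i^p$, and it is not an exit of these even sets.

Bob moves to $e_r+p$, where $r$ is the root of this copy. Now Lemma~\ref{sim} applies
to the graph of unused edges of $\Gamma_v$. Alice is to move, so Bob wins. In all
cases he moves only to $z$, into a trap or into a set $X_i^p$.
\end{proof}

\noindent{\em Passing to a cyclic group.}
Write $G_3=\ZZ^d\oplus F$, using the free generators introduced above. The board can
be listed in time polynomial in the size of $H_0$. Define the {\em norm} of an element
to be the sum of the absolute values of its $d$ integer coordinates. The norm is at
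most $6$ on $B_2$, at most $3$ on $\Omega$, at most $9$ on $Y$, and so at most $12$
on $B_3$.

There are at most $(2d+1)^h$ vectors of norm at most $h$ in $\ZZ^d$. Take a prime
$\ell>(2d+1)^{48}$ of polynomial size. We choose the images in $\ZZ_\ell$ of the $d$
generators one after another, so that no non-zero vector of norm at most $48$ is mapped
to $0$. This is possible in polynomial time, since each such vector forbids just one
image, for the last generator which it involves. Together with the identity on $F$,
this defines a homomorphism
\[
\varphi\colon G_3\to\ZZ_\ell\oplus F\cong\ZZ_n,\qquad n=\ell\,|F|,
\]
which is injective on $B_3+B_3$. Moreover $|B_3+B_3|\leq(2d+1)^{24}|F|<n/2$.

Let $\Gamma=\Gamma(\ZZ_n,\varphi(B_3))$. This circulant graph is connected, as its
degree exceeds $n/2$. The only element of order two is $\varphi(z)$, which is live.
So the connection set splits into pairs $\{x,-x\}$, and $\Gamma$ is Eulerian. By
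Lemmas~\ref{board} and~\ref{quot} and Claims~\ref{alice} and~\ref{bob}, Alice wins
the feedback game on $\Gamma$ if and only if the first player wins edge geography on
$H_0$ from $r_0$.

Finally, suppose that $\Gamma$ has an even kernel. After a translation it contains
$0$, so it is $\varphi(X)$ for a non-empty set $X\subseteq B_3$. A vertex outside
$\varphi(B_3+B_3)$ is adjacent to all of it, so $|X|$ is even. The kernel has no exits,
and hence $X*B_3=\emptyset$ by injectivity. Thus $B_3$ is a zero divisor in
$\FF_2[G_3]$, the ring of Laurent polynomials in $d$ variables over $\FF_2[F]$. By
McCoy's theorem~\cite{McC}, a zero divisor in a polynomial ring over a commutative ring
is annihilated by a non-zero constant. The same holds for Laurent polynomials, after
multiplying by monomials. But for $\alpha=(i,w,z)$ we have
$B_3\cap(\pi_\alpha+F)=\{\pi_\alpha\}$, so one coefficient of $B_3$ equals $1$. This is
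a contradiction.
\end{proof}

The graphs in the reduction can be made very dense or rather sparse.

\begin{cor}\label{degree}
Fix $\delta>0$. Theorem~\ref{main} remains true for graphs of order $n$ and degree at
least $n-n^{\delta}$, and also for graphs of order $n$ and degree at most $n^{\delta}$.
\end{cor}
\begin{proof}
The degree of $\Gamma$ is $n-|B_3|$, so the first statement follows by taking a larger
prime $\ell$, still of polynomial size.

For the second, take $k\geq3$ of polynomial size with $3n\leq(kn)^{\delta}$. Identify
$\ZZ_n$ with the subgroup of multiples of $k$ in $\ZZ_{kn}$. Add to the connection set
of $\Gamma$ all residues congruent to $\pm1$ modulo $k$. The new circulant graph is
connected and Eulerian, and its degree is less than $3n$. Every edge leaving the subgroup
leads to a neighbor of $0$. So a first move inside the subgroup has the same outcome as
before. A first move outside it goes to a vertex $v$ adjacent to the whole subgroup. If
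Bob wins on $\Gamma$, he plays as in Claim~\ref{bob} against a vertex adjacent to all of
$B_3$. He never moves to $v$, so Alice has no opportunity to use the other edges at $v$,
and he wins. Lastly, an even kernel containing $0$ would avoid the two neighboring cosets,
and so it would meet the subgroup in an even kernel of $\Gamma$.
\end{proof}

The degree cannot be bounded by a constant here unless $\mathrm{P}=\mathrm{NP}$. For a
fixed degree there are only polynomially many circulant adjacency matrices of each order,
and by Mahaney's theorem~\cite{Mah} a language with polynomially many words of each length
is NP-hard only if $\mathrm{P}=\mathrm{NP}$.

Matsumoto and Nagao~\cite{MN} constructed Eulerian graphs on which Bob wins although no
even kernel contains the starting vertex. Their graphs are not regular. For edge geography,
the triangular prism is a vertex-transitive example~\cite{SV2}, but it is not Eulerian.
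Taking $H_0$ to be a single vertex and letting $\ell$ vary, we obtain the following.

\begin{cor}
There are infinitely many connected Eulerian circulant graphs which have no even kernel
and on which Bob wins the feedback game.
\end{cor}

Almost every cancellation in our construction comes from a small subgroup of $\ZZ_n$. We
therefore close with the case in which there is none.

\begin{ques}
Is the feedback game {\rm PSPACE}-complete on circulant graphs of prime order?
\end{ques}

\end{document}
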